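# Matching Human Strength Costs No Prediction Accuracy: Self-Tuning KL-Regularized Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one policy can play as well as a human and also predict that human's moves as well as a given imitation model. Jacob et al. (2022) found that KL-regularized search makes progress on both goals in several games. We prove that it can achieve both in every finite game with perfect recall, with no assumption on the human or on the accuracy of the model. Our agent sets its regularization strength from game results alone. Over $T$ games with an arbitrary adaptive human, the human's expected lead is $O(\sqrt{T\log T})$. The agent's expected log loss on the human's moves exceeds the model's by at most one nat in total. In constant-sum games, if the human beats the model, the agent eventually predicts better than the model by an explicit constant per game. Reversing the KL divergence gives high-probability bounds that do not depend on the game and that extend to top-1 accuracy. We also find the exact worst-case KL cost of exceeding human strength in perfect-information games.

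## 1. Introduction

Imitation learning (IL) predicts expert moves well but often plays worse than the experts it imitates. Self-play agents are much stronger and predict people poorly (McIlroy-Young et al., 2020). An agent that is meant to teach, model or cooperate with people needs both qualities in one policy.

Jacob et al. (2022) proposed search with a KL penalty toward an IL **anchor policy**, an approach they call piKL. In chess and Go, it improved strength and prediction together. In Diplomacy and Hanabi, it improved strength at no measurable cost in prediction. Their theorems, for matrix games, bound the agent's distance from the anchor and its exploitability. The human does not appear in either bound. To our knowledge, later theory has also left open whether an agent can reach human strength without becoming a worse model of the human.

Simple constructions do not achieve this. Playing an equilibrium with probability $1-\eta$ and the anchor otherwise can cost $\log(1/\eta)$ nats of prediction in every game. Learning the human's policy outright takes a number of games that grows with the game tree. Moreover, humans need not be rational or stationary. We show that the goal can nevertheless be met in every game.

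In Section 3, we prove an exact identity for regularized equilibria. The agent's prediction gain over the anchor is $1/\lambda$ times the human's lead over the agent, plus a nonnegative term. Here $\lambda$ is the regularization strength. Search therefore cannot hurt prediction until the agent overtakes the human.

Section 4 contains our main results. The identity says that $1/\lambda$ is a *bet on the human*, paid in nats. We let a gambler who can never go bankrupt choose this bet. The gambler's solvency protects prediction. The gambler would also get rich if the human built a large lead, and there are too few nats available for that. This gives Theorem 2. Theorem 3 gives a high-probability counterpart for the direction of KL divergence used by Monte Carlo tree search (MCTS). Both theorems allow chance, hidden information, general-sum payoffs and any number of players.

Section 5 shows what it costs to go further. In every deterministic two-player win/loss game of perfect information, one side can beat the anchor with probability $1-\varepsilon$ using $(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}$ nats for the whole game. The regularized equilibrium achieves this bound, and no method can guarantee a smaller one.

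Our main results concern games in which one human plays with copies of the agent, and prediction is scored on those games. Section 4.4 shows that both restrictions are needed.

## 2. Preliminaries

We consider a finite extensive-form game with perfect recall and $N\ge2$ players. Each terminal history $z$ gives player $i$ a **score** $u_i(z)\in[0,1]$. The game is **constant-sum** if $\sum_i u_i=1$. A **policy** $\pi_i$ assigns a distribution over actions to each information set $I$ of player $i$. A **profile** $\pi=(\pi_1,\dots,\pi_N)$ induces a law $P_\pi$ on terminal histories, with expectation $\mathbb E_\pi$.

The **anchor** $\tau$ is any profile with full support. We delete chance moves of probability zero, so $P_\tau(z)>0$ for all $z$. Define the **likelihood ratios**

$$
x_i(z)=\prod_{(I,a)}\frac{\pi_i(a\mid I)}{\tau_i(a\mid I)},\qquad x_{-i}(z)=\prod_{j\ne i}x_j(z),
$$

where the first product runs over player $i$'s decisions along $z$. Then $P_\pi=x_ix_{-i}P_\tau$. Let $B$ be the largest log loss that the anchor can incur on one player's moves in one game, so that $\log x_i\le B$. Logarithms are natural unless a base is shown. We write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli laws with means $a$ and $b$.

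**A game with a human.** The agent commits to a full-support profile $\pi$. The human chooses any profile $\mu$, possibly after seeing $\pi$. A **seat** $i$ is then drawn uniformly, and the game is played according to $(\mu_i,\pi_{-i})$. Since the seat is drawn last, the policy that predicts the human is the policy that the agent would have played in that seat. We record

$$
m=u_i(z)-v(\pi),\qquad g=\log x_i(z),\qquad\text{where } v(\pi)=\frac1N\sum_j\mathbb E_\pi u_j .
$$

The **lead** $m$ compares the human's score with the score that the agent would expect in the human's place. In a constant-sum game $v=1/N$, so this is the usual head-to-head test, or the one-against-six test in Diplomacy. The **gain** $g$ is the anchor's log loss on the human's moves minus the agent's. We write $M(\pi,\mu)$ and $G(\pi,\mu)$ for their expectations.

We also use

$$
K(\pi,\mu)=\mathbb E\log x_{-i}(z)=\frac1N\sum_i D_{\mathrm{KL}}\big(P_{\mu_i,\pi_{-i}}\,\big\|\,P_{\mu_i,\tau_{-i}}\big),
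$$

which measures how far the agent's own moves depart from the anchor. Let $s$ be the human's expected score. Let $s_0$ be the score that $\mu$ would expect if the anchor filled the other seats. Applying data processing to a coin of bias $u_i(z)$ gives

$$
K(\pi,\mu)\ge \mathrm{kl}(s\|s_0). \tag{1}
$$

## 3. Fixed Regularization: An Exact Relation between Strength and Prediction

### 3.1 Background

Write $\beta=1/\lambda$. Each player pays its log likelihood ratio, and the payment is shared equally among the other players. The regularized utility of player $i$ is $\mathcal U_i(\pi)=\mathbb E_\pi r_i$, where

$$
r_i=\beta u_i-\log x_i+\frac{\log x_{-i}}{N-1}. \tag{2}
$$

A **$\beta$-equilibrium** is a full-support Nash equilibrium for these utilities. One exists for every $\beta\ge0$ (Appendix A.2).

In a matrix game, player $i$ cannot influence the last term of (2). We then recover exactly the equilibria for the utilities $u_i-\lambda D_{\mathrm{KL}}(\pi_i\|\tau_i)$ of Jacob et al. (2022). In a two-player zero-sum game, (2) is the reward transformation of Perolat et al. (2021).

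### 3.2 The Prediction Gain of a Regularized Equilibrium

**Theorem 1.** *(The gain is a bet on the human) For every $\beta$-equilibrium $\pi$ and every human $\mu$,*

$$
G(\pi,\mu)=\beta\,M(\pi,\mu)+\frac{K(\pi,\mu)}{N-1}. \tag{3}
$$

*Conversely, suppose a full-support profile $\pi$ satisfies $G\ge K/(N-1)$ for every human with $M\ge0$. Then $\pi$ is a $\beta$-equilibrium for some $\beta\ge0$.*

**Corollary 1.** *Let $\pi$ be a $\beta$-equilibrium with $\beta>0$.*

1. *If the human is at least as strong as the agent, meaning $M\ge0$, then $G\ge \mathrm{kl}(s\|s_0)/(N-1)$.*
2. *Let $D$ be the anchor's expected log loss on the human's moves minus that of $\mu$ itself. Then $M\le\lambda D$.*
3. *In a two-player constant-sum game, $\pi$ scores at least $1/2$ against every $\beta'$-equilibrium with $\beta'<\beta$.*

The exploitability bound of Jacob et al. (2022) is $\lambda$ times the log loss of the anchor's least likely action. Part 2 shows that the relevant quantity against a given human is the imitation error on that human.

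### 3.3 Comparison with Experiments in Chess

Equation (3) suggests that search helps prediction most when the human is furthest ahead of the model. It also says that search can hurt only after the agent overtakes the human.

The experiments of Jacob et al. (2022) show this pattern. Their chess models fall further behind their target players as ratings rise. The best top-1 improvements from search are 0.2, 0.5 and 1.1 points at ratings 1100, 1500 and 1900. Each model gains more on players rated above its training data, and the gain turns negative when regularization is weak.

This agreement is qualitative. Those experiments use truncated MCTS and games between humans, so Theorem 1 does not apply to them directly.

## 4. Unknown Humans: Self-Tuning Regularized Search

No fixed $\beta$ suits every human. A human who plays exactly like the anchor calls for $\beta=0$, while a perfect player can call for $\beta\to\infty$. We therefore consider a **match**, which is a sequence of games played as in Section 2. The human's profile $\mu^t$ in game $t$ may depend on the entire past and on $\pi^t$. In particular, each game may involve a different person.

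### 4.1 Background

We use a standard mixture of constant-fraction betting strategies (Robbins, 1970; Cover, 1991). Given outcomes $m_1,m_2,\ldots\in[-1,1]$, define the **wealth** and the **stake** by

$$
W_t=\sum_{k\ge1}\frac{1}{k(k+1)}\prod_{j\le t}(1+2^{-k}m_j),\qquad
b_t=\sum_{k\ge1}\frac{2^{-k}}{k(k+1)}\prod_{j<t}(1+2^{-k}m_j). \tag{4}
$$

The stake $b_t$ is known before game $t$. We have $W_0=1$, $W_t=W_{t-1}+b_tm_t>0$ and $0<b_t\le W_{t-1}/2$. Throughout, $\ell_T=2\log\log_2(4T)$.

### 4.2 Human Strength for One Nat

> **Algorithm 1: Self-tuning piKL**
>
> For each game $t=1,2,\dots$:
>
> 1. Set $\beta_t=b_t$, computed by (4) from the human's earlier leads.
> 2. Commit to any $\beta_t$-equilibrium $\pi^t$.
> 3. Play the game and record the human's lead $m_t$.

The algorithm never learns from the human's moves. It retains one number from each game.

**Theorem 2.** *(Human strength costs no prediction accuracy) For every game, anchor, adaptive human and $T\ge1$, Algorithm 1 satisfies*

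$$
\mathbb E\sum_{t\le T}m_t\ \le\ 3\sqrt{T\big(\log(1+BT)+\ell_T\big)}, \tag{5}
$$

$$
\mathbb E\sum_{t\le T}g_t\ \ge\ \frac{T}{N-1}\,\mathrm{kl}(\bar s\,\|\,\bar s_0)-1\ \ge\ -1. \tag{6}
$$

*Here $\bar s$ is the human's expected average score. The number $\bar s_0$ is the expected average score that the same profiles $\mu^t$ would obtain with the anchor in the other seats.*

The game and the anchor enter (5) only through $\log(1+BT)$. Also, $B$ is at most the game length times the logarithm of the inverse of the smallest anchor probability.

In a constant-sum game, (5) says that $\bar s\le 1/N+o(1)$. Suppose the human's score against the anchor is a constant $s_0>1/N$. Then the agent closes the whole gap in strength, and its gain per game is at least $\mathrm{kl}(1/N\,\|\,s_0)/(N-1)-o(1)$. For two players this bound is

$$
\mathrm{kl}(\tfrac12\|s_0)=\log\cosh(\Delta/2),\qquad \Delta=\log\frac{s_0}{1-s_0}, \tag{7}
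$$

where $\Delta$ is the anchor's Elo deficit in natural units. A deficit of 300 Elo points guarantees about 0.33 nats per game.

The proof treats each game separately, so the anchor may be retrained between games as long as $B$ remains a valid bound. Theorem 2 thus converts any online move predictor with bounded loss into a player of human strength, for at most one additional nat.

Exact equilibria of general-sum games can be hard to compute, but the agent does not need them.

**Proposition 1.** *(Polynomial time) There is a randomized version of Algorithm 1 that satisfies (5) with $2+BT$ in place of $1+BT$, and (6) with $-2$ in place of $-1$. Before game $t$, it takes a number of projected gradient steps that is polynomial in $t$, $B$ and the size of the game tree. The human may know the distribution of $\pi^t$, but not the draw.*

### 4.3 Reversing the KL Divergence

Grill et al. (2020) showed that MCTS with a policy prior approximately regularizes by $D_{\mathrm{KL}}(\tau\|\pi)$. This direction gives a guarantee that holds with high probability at all times. It can also accommodate other measures of human-likeness.

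A **guess** $q$ assigns a distribution over actions to each information set. It is a **top-1 guess** for $\pi$ if each $q(\cdot\mid I)$ is supported on the most likely actions of $\pi(\cdot\mid I)$. A **test** is a collection of functions $f_i(\pi,q,z)\in[-1,1]$, continuous in full-support $\pi$ and in $q$, such that

$$
\frac1N\sum_i\mathbb E_\pi f_i\le0\qquad\text{whenever $q$ is a top-1 guess for $\pi$.}
$$

In words, a test has nonpositive mean when the human is a copy of the agent. Three examples are:

- **Strength.** Take $f_i=u_i(z)-v(\pi)$, the human's lead.
- **Top-1 accuracy.** Let $q^\tau$ be a top-1 guess for the anchor, and let $H$ bound the number of decisions per player. Take $f_i=\frac1H\sum\big(q^\tau(a\mid I)-q(a\mid I)\big)$, summed over player $i$'s decisions along $z$. This is the anchor's advantage in correctly guessed moves.
- **A Turing test.** Let a judge $J(z)$ try to name the human's seat from the game record. Take $f_i=\mathbf 1[J(z)=i]-1/N$.

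Fix a finite nonempty set $F$ of tests. Let $f_t$ be the value of test $f$ in game $t$, evaluated at the human's seat. Let $b^f_t$ be the stake (4) for the sequence $f_1,f_2,\dots$, and put $R_t=\exp(-\sum_{j\le t}g_j)$.

> **Algorithm 2: Self-tuning search with reversed KL**
>
> Before game $t$, define
> $$r_i=\frac1{x_i}+\frac{1}{|F|\,R_{t-1}}\sum_{f\in F}b_t^f f_i. \tag{8}$$
> Commit to a full-support profile $\pi^t$ and a top-1 guess $q^t$ for it such that, for each $i$, the mean $\mathbb E_{\mu_i,\pi^t_{-i}}r_i$ does not depend on $\mu_i$.

Lemma 2 shows that such a pair exists. If $F$ contains only the strength test, the requirement is the first-order equilibrium condition for the utilities

$$
\beta\,\mathbb E_\pi u_i-D_{\mathrm{KL}}(P_{\tau_i,\pi_{-i}}\|P_\pi),\qquad \beta=b_t/R_{t-1}.
$$

In a matrix game its solution is $\pi_i(a)=\tau_i(a)/(\alpha_i-\beta Q_i(a))$, where $Q_i$ is the action value and $\alpha_i$ normalizes. This is the form of policy that MCTS tracks.

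**Theorem 3.** *(A guarantee independent of the game) For every game, anchor, adaptive human and $p\in(0,1)$, Algorithm 2 satisfies the following with probability at least $1-p$. For all $T\ge1$ and all $f\in F$ simultaneously,*

$$
\sum_{t\le T}g_t\ge-\log\frac2p,\qquad \sum_{t\le T}f_t\le3\sqrt{T\Big(\log\frac{2|F|}{p}+\ell_T\Big)}.
$$

So one agent can asymptotically match the human's strength, match the anchor's log loss and top-1 accuracy, and hold every judge in a finite panel to chance. The rate $\sqrt{T\log\log T}$ is optimal for a bound that holds at all times. By the law of the iterated logarithm, leads of that order occur even when a fair coin decides each game.

### 4.4 Limits of the Guarantees

**Proposition 2.**

1. *For each $s_0\in(1/2,1)$, there is a two-player constant-sum game with an anchor and a human who scores $s_0$ against it, in which no predictor's expected gain per game exceeds (7) by more than $\frac12\log2$.*
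2. *There is a two-player constant-sum game in which humans score $0.7$ against the anchor, yet no predictor has lower expected log loss than the anchor on games between those humans.*
3. *There is a symmetric three-player constant-sum game in which two humans hold every agent to an expected score of at most $0.1$.*

Part 1 shows that the two-player gain in Theorem 2 is optimal up to an additive $0.35$ nats. Part 2 shows that the strict gain must in general be measured on games with the agent. This distinction disappears in matrix games, where $G$ does not depend on who fills the other seats. Part 3 shows that the agent cannot be guaranteed an equal share at a table with several humans.

## 5. Perfect-Information Games: The Price of Exceeding Human Strength

Beyond human strength, a trade-off is unavoidable. If the anchor models the human exactly, an agent must depart from it to score any better. In deterministic games of perfect information, we can determine the worst-case size of this departure.

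**Theorem 4.** *(piKL pays the optimal worst-case price) Consider a two-player win/loss game with perfect information and no chance moves. Fix any anchor and any $\varepsilon\in(0,1/2)$. For some $\beta\ge0$, there are a $\beta$-equilibrium $\pi$ and a seat $i$ such that $\pi_i$ beats $\tau_{-i}$ with probability at least $1-\varepsilon$, and*

$$
D_{\mathrm{KL}}(P_{\pi_i,\tau_{-i}}\|P_\tau)\le(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}.
$$

*No smaller bound holds for all such games and anchors, even if $\pi_i$ may be any policy.*

For example, a 95% win rate needs at most about 2.65 nats over the entire game, however long it is. The statement can only concern one seat, since the other player may have no influence on the result.

## 6. Related Work

### 6.1 Regularized Equilibria and Maximum Entropy

Perolat et al. (2021) and Sokota et al. (2023) study algorithms that converge to regularized equilibria in two-player zero-sum games. Bakhtin et al. (2023) extend piKL to a distribution over $\lambda$ and combine it with reinforcement learning. Zhang, Chen and Jiang (2026) and Chen and Zhang (2026) give statistical rates for learning regularized equilibria offline. The guarantees in these works concern finding an equilibrium. Ours compare the agent with an arbitrary human.

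For a single decision maker, the counterpart of (3) is the Pythagorean identity for information projections (Csiszár, 1975). That identity underlies the robustness of maximum-entropy prediction (Grünwald and Dawid, 2004; Ziebart et al., 2010). Theorem 1 is a multi-agent form of it, in which the moment being matched is the observable result of a game with the agent.

The proof of Theorem 4 uses the soft minimax recursion of Grau-Moya et al. (2018). It also uses a telescoping identity that Jiralerspong et al. (2024) proved for uniform anchors, under the name trajectory balance. The idea that one of two sides can nearly force a win without straying far from a reference policy is central to the attacks on coin-flipping protocols by Berman et al. (2018). Theorem 4 gives the exact worst-case KL cost of doing so.

### 6.2 Matching Human Strength

Grau-Moya et al. (2018) balance games heuristically by estimating the temperature of an opponent who is modeled as soft-optimal. Zhang, Jacob et al. (2025) calibrate a chess agent to human ratings empirically, using search. Carlson (2026) reports that a human-guided search in Go slightly improves top-1 accuracy on professional games while worsening log loss. Improved likelihood is therefore not automatic in practice.

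Feldman et al. (2010) tie any opponent in a symmetric zero-sum game by imitating observed actions, with a bound that grows with the number of actions. Syed and Schapire (2007) match an expert's value in a single-agent problem by adaptively weighting reward features. Neither preserves the accuracy of a given predictor.

### 6.3 Betting and Defensive Forecasting

Using a gambler's stake in place of a tuned parameter comes from coin-betting methods (Orabona and Pál, 2016). Theorem 3 adapts defensive forecasting, in which a forecaster uses a fixed point to keep a test martingale from growing (Levin, 1976; Vovk et al., 2005; Chernov et al., 2010). Foster and Hart (2023) similarly improve a given forecaster while enforcing calibration.

Our setting differs in that the forecast is also the policy being played, so it changes the positions that the human faces. We show that the fixed point still exists and that it is a regularized equilibrium. Proposition 1 relaxes the fixed point to an expected variational inequality in the sense of Zhang, Anagnostides et al. (2025).

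## 7. Conclusion

We proved that KL-regularized search can reach the strength of an arbitrary human while predicting that human as well as its anchor does, in every finite game with perfect recall. In constant-sum games, any deficit in the anchor's strength becomes a gain in prediction. The regularization strength can be set from game results alone.

Our algorithms work on the whole game tree, which is infeasible in chess or Diplomacy, and we report no experiments. The proof of Proposition 1 shows that errors in solving the regularized game enter additively. It remains to measure those errors for depth-limited search with learned value functions. Another open question is which assumptions on human play would transfer the gain to games between humans.

## A. Proofs

### A.1 Known results

We use Kakutani's fixed-point theorem and the following standard facts.

**Sequence form** (von Stengel, 1996). The realization plan of a policy lists, for each sequence of the player's own actions, the product of their probabilities. Under perfect recall, these plans form a polytope defined by affine equations and nonnegativity.

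The vector $x_i$ is a linear function of the plan. Hence the set $X_i$ of all such vectors is a convex polytope, and it contains the anchor's vector $\mathbf 1$. A policy has full support exactly when $x_i>0$. In that case every entry of its plan is positive, so $x_i$ lies in the relative interior of $X_i$. The policy is then a continuous function of $x_i$, because for any history $h\in I$,

$$
\pi_i(a\mid I)=\tau_i(a\mid I)\,\frac{\mathbb E_\tau[x_i\mid ha]}{\mathbb E_\tau[x_i\mid h]}.
$$

If $\mu_i$ has vector $x'\in X_i$, then $\mathbb E_{\mu_i,\pi_{-i}}\phi=\mathbb E_\tau[x'x_{-i}\phi]$ for every function $\phi$. In particular, $\mathbb E_\tau[x'x_{-i}]=1$.

**Ville's inequality.** A nonnegative supermartingale that starts at $c$ reaches $c/p$ with probability at most $p$.

**Online gradient ascent** (Zinkevich, 2003). Consider a compact convex set of diameter at most $d$, and linear rewards whose gradients have norm at most $L$. With a suitable constant step, projected gradient ascent has regret at most $dL\sqrt J$ after $J$ rounds.

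The next bound is also standard. We prove it to fix the constants.

**Lemma 1.** *Let $m_1,\dots,m_T\in[-1,1]$ be random or deterministic, and let $\Lambda\ge0$. If $\mathbb E\log W_T\le\Lambda$, then $\mathbb E\sum_{t\le T}m_t\le3\sqrt{T(\Lambda+\ell_T)}$.*

*Proof.* Put $S=\sum_t m_t$, $A=\Lambda+\ell_T>1$ and $\theta_*=\sqrt{A/T}$. If $\theta_*\ge1/2$, then $S\le T\le2\sqrt{AT}$.

Otherwise, choose $k\ge1$ such that $\theta=2^{-k}$ lies in $[\theta_*,2\theta_*)$. Then $2^k\le\sqrt T$, so $\log(k(k+1))\le\ell_T$. Keep only the $k$th term of $W_T$, and use $\log(1+a)\ge a-a^2$ for $a\ge-1/2$. This gives

$$
\log W_T\ge\theta S-\theta^2T-\ell_T.
$$

Therefore $\mathbb E S\le\theta T+A/\theta\le3\sqrt{AT}$. ∎

### A.2 Existence of the agent's profile

One lemma covers both directions of the KL divergence.

**Lemma 2.** *Let $\psi(x)=-\log x$ or $\psi(x)=1/x$, and let*

$$
r_i(\pi,q,z)=\psi(x_i(z))+c_i(\pi,q,z).
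$$

*Suppose that $c_i$ is continuous in full-support $\pi$ and in $q$, and that $x_{-i}c_i$ is bounded. Then there are a full-support profile $\pi$ and a top-1 guess $q$ for it such that*

$$
\mathbb E_{\mu_i,\pi_{-i}}\,r_i(\pi,q,\cdot)=\mathbb E_\pi\, r_i(\pi,q,\cdot)\qquad\text{for all $i$ and $\mu_i$.} \tag{9}
$$

*Proof.* For $\eta\in(0,1)$, let $X_i^\eta=(1-\eta)X_i+\eta\mathbf 1$. Consider the correspondence that sends $(x,q)$ to all pairs $(x',q')$ such that

- each $x_i'$ maximizes $\mathbb E_\tau[x_i'x_{-i}\,r_i(\pi,q,\cdot)]$ over $X_i^\eta$, and
- $q'$ is a top-1 guess for $\pi$.

Its domain is compact and convex, its values are nonempty and convex, and its graph is closed. So it has a fixed point $(x^\eta,q^\eta)$.

At this fixed point, compare $x_i$ with $\mathbf 1\in X_i^\eta$. We obtain

$$
\mathbb E_\tau[x_{-i}\psi(x_i)]\le\mathbb E_\tau[x_{-i}\,x_i\psi(x_i)]+\mathbb E_\tau[(x_i-1)x_{-i}c_i].
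$$

The right side is bounded independently of $\eta$, because the polytopes are bounded and $x\psi(x)$ is bounded on $(0,e^B]$. The function $\psi$ is bounded below on that interval, and $P_\tau$ has full support. Hence there is a constant $C$ such that

$$
x^\eta_{-i}(z)\,\psi(x^\eta_i(z))\le C\qquad\text{for all } i,\ z,\ \eta.
$$

Let $(x,q)$ be a limit point as $\eta\to0$, and let $\pi$ be a profile that represents $x$. Since $\psi(0+)=\infty$,

$$
x_i(z)=0\quad\Longrightarrow\quad x_{-i}(z)=0. \tag{10}
$$

Suppose that some terminal history contains an action with probability zero under $\pi$. Take the first such action on it, and let $j$ be the player who takes it. From there, continue to a terminal history $z'$ using only actions of positive probability. Then $x_j(z')=0$ and $x_{-j}(z')>0$, which contradicts (10). So $\pi$ has full support.

We may now pass to the limit by continuity. The guess $q$ is a top-1 guess for $\pi$, and $x_i$ maximizes the linear function $x'\mapsto\mathbb E_\tau[x'x_{-i}r_i]$ over $X_i$. A linear function that is maximized at a relative interior point is constant. This is (9). ∎

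**Lemma 3.** *A full-support profile is a $\beta$-equilibrium if and only if it satisfies (9) for the rewards (2). In particular, a $\beta$-equilibrium exists.*

*Proof.* With $\pi_{-i}$ fixed,

$$
\mathcal U_i=\mathbb E_\tau\Big[x_ix_{-i}\Big(\beta u_i+\frac{\log x_{-i}}{N-1}\Big)-x_{-i}\,x_i\log x_i\Big]
$$

is concave in $x_i$. Its derivative toward the vector $x'$ of a policy $\mu_i$ is

$$
\mathbb E_\tau[(x'-x_i)x_{-i}(r_i-1)]=\mathbb E_{\mu_i,\pi_{-i}}r_i-\mathbb E_\pi r_i .
$$

A relative interior point is a maximizer exactly when all these derivatives vanish. Existence follows from Lemma 2, since $x_{-i}\log x_{-i}$ is bounded. ∎

### A.3 Proof of Theorem 1 and Corollary 1

The logarithmic terms in (2) cancel when summed over players, so $\frac1N\sum_i\mathbb E_\pi r_i=\beta v(\pi)$. Hence, for every full-support $\pi$ and every $\mu$,

$$
\frac1N\sum_i\Big(\mathbb E_{\mu_i,\pi_{-i}}r_i-\mathbb E_\pi r_i\Big)=\beta M-G+\frac K{N-1}. \tag{11}
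$$

At a $\beta$-equilibrium, the left side is zero by Lemma 3. This proves (3).

For the converse, fix $\pi$. Both $M$ and $\Psi=G-K/(N-1)$ are affine functions of the human's vectors in $\prod_iX_i$. Both vanish at $\mu=\pi$, which is a relative interior point. View them as linear functionals on the directions at that point. The hypothesis says that $M(d)\ge0$ implies $\Psi(d)\ge0$.

Applying this to $\pm d$ shows that $\Psi$ vanishes on the kernel of $M$. So $\Psi=\beta M$ for some $\beta$, which the hypothesis lets us take nonnegative. The left side of (11) therefore vanishes for every $\mu$. Varying one $\mu_i$ at a time gives (9), and Lemma 3 applies. ∎

*Proof of Corollary 1.* Part 1 follows from (1) and (3). For part 2,

$$
D-G=\frac1N\sum_iD_{\mathrm{KL}}(P_{\mu_i,\pi_{-i}}\|P_\pi)\ge0,
$$

so $\beta M\le G\le D$.

For part 3, let $\pi'$ be a $\beta'$-equilibrium, and put $P=P_{\pi_1,\pi_2'}$ and $P'=P_{\pi_1',\pi_2}$. Write (3) in the form $\beta M=G-K$, once for $(\pi,\pi')$ and once for $(\pi',\pi)$. Add the two equations and use $M(\pi',\pi)=-M(\pi,\pi')$. The result is

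$$
(\beta-\beta')\,M(\pi,\pi')=-\tfrac12D_{\mathrm{KL}}(P\|P')-\tfrac12D_{\mathrm{KL}}(P'\|P)\le0. \qquad∎
$$

### A.4 Proof of Theorem 2

Condition on the past and on $\pi^t$ and $\mu^t$. The stake $\beta_t=b_t$ is then fixed. Writing $K_t=K(\pi^t,\mu^t)$, Theorem 1 gives

$$
\mathbb E g_t=\mathbb E[b_tm_t]+\frac{\mathbb E K_t}{N-1}.
$$

Since $b_tm_t=W_t-W_{t-1}$, summing over games yields

$$
\mathbb E\sum_{t\le T}g_t=\mathbb E W_T-1+\frac1{N-1}\sum_{t\le T}\mathbb E K_t. \tag{12}
$$

By (1) and the joint convexity of $\mathrm{kl}$, we have $\sum_t\mathbb E K_t\ge T\,\mathrm{kl}(\bar s\|\bar s_0)$. Together with $W_T>0$, this proves (6).

Next, $g_t\le B$ and $K_t\ge0$, so (12) also gives $\mathbb E W_T\le1+BT$. By Jensen's inequality, $\mathbb E\log W_T\le\log(1+BT)$. Lemma 1 now proves (5). ∎

### A.5 Proof of Theorem 3

The rewards (8) satisfy the hypotheses of Lemma 2 with $\psi(x)=1/x$, so Algorithm 2 is well defined. Let $W^f_t$ be the wealth (4) for test $f$, and set

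$$
\Phi_t=R_t+\frac1{|F|}\sum_{f\in F}W^f_t .
$$

Then $\Phi_0=2$ and $\Phi_t>0$. Suppose that in game $t$ the human has seat $i$ and the terminal history is $z$. Then $R_t=R_{t-1}/x_i(z)$ and $W_t^f=W^f_{t-1}+b^f_tf_t$. Hence

$$
\Phi_t-\Phi_{t-1}=R_{t-1}\big(r_i(z)-1\big).
$$

Condition on the past and on $\pi^t$, $q^t$ and $\mu^t$. By (9), the conditional mean of $r_i(z)$ is $\frac1N\sum_i\mathbb E_{\pi^t}r_i$. This is at most 1, because $\mathbb E_{\pi^t}[1/x_i]=\mathbb E_\tau x_{-i}=1$, the stakes are positive, and every test has nonpositive mean in self-play. So $\Phi$ is a supermartingale.

By Ville's inequality, with probability at least $1-p$ we have $\Phi_T<2/p$ for all $T$. On this event $R_T<2/p$, which is the first claim. Also $W^f_T<2|F|/p$ for every $f$. Applying Lemma 1 to the realized sequence $f_1,\dots,f_T$ gives the second claim. ∎

### A.6 Proof of Proposition 1

Fix $\beta\ge0$ and $\gamma\in(0,1)$, and let $n$ be the number of nodes in the game tree. On $\prod_iX_i^\eta$, the rewards (2) satisfy

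$$
|r_i|\le\rho:=\beta+2B+2\log(1/\eta).
$$

For $J$ rounds, let each player run online gradient ascent over the realization plans corresponding to $X_i^\eta$. Call the profile in round $j$ $\sigma^j$. Player $i$ receives the linear reward

$$
\mu_i\mapsto\mathbb E_{\mu_i,\sigma^j_{-i}}\,r_i(\sigma^j,\cdot).
$$

The domain has diameter at most $\sqrt n$, and the gradients have norm at most $n\rho$. Mixing an arbitrary $\mu_i$ with weight $\eta$ of the anchor puts it in the domain and changes each reward by at most $2\eta\rho$. Average the players' regret bounds and use (11). For every $\mu$,

$$
\frac1J\sum_{j\le J}\Big(\beta M-G+\frac K{N-1}\Big)(\sigma^j,\mu)\le\rho\Big(\frac{n^{3/2}}{\sqrt J}+2\eta\Big).
$$

We have $\rho\le(1+\beta)(1+2B+2\log(1/\eta))$. So the right side is at most $\gamma(1+\beta)$ for some $J$ and $1/\eta$ that are polynomial in $n$, $B$ and $1/\gamma$, and that do not depend on $\beta$.

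Before game $t$, run this procedure with

$$
\beta=b_t,\qquad \gamma=\gamma_t=\frac{1}{2t^2(2+Bt)},
$$

and draw $\pi^t$ uniformly from the $J$ profiles. Equation (12) is replaced by

$$
\mathbb E\sum_{t\le T}g_t\ge\mathbb E W_T-1+\frac1{N-1}\sum_{t\le T}\mathbb E K_t-\sum_{t\le T}\gamma_t\,\mathbb E[1+b_t]. \tag{13}
$$

We show by induction that $\mathbb E W_T\le2+BT$. This holds for $T=0$. If it holds at all earlier times, then $b_t\le W_{t-1}/2$ gives $\mathbb E[1+b_t]\le2+Bt$ for $t\le T$. The last sum in (13) is then at most $\sum_t1/(2t^2)<1$. Since $g_t\le B$, inequality (13) gives the claim for $T$.

The last sum in (13) is therefore always less than 1. The rest of the proof of Theorem 2 applies with 2 in place of 1. ∎

### A.7 Proof of Proposition 2

*Part 1.* The game has one move, in which player 1 chooses the winner. The human always claims the win, and the anchor does so with probability $2(1-s_0)$. Averaged over seats, the human scores $s_0$ against the anchor. The anchor's entire expected log loss per game is

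$$
\frac12\log\frac1{2(1-s_0)}=\mathrm{kl}(\tfrac12\|s_0)+\frac12\log(2s_0).
$$

No predictor can gain more than this.

*Part 2.* Both players simultaneously announce one of five symbols. A fair coin then selects a player, who chooses the winner. The anchor is uniform at every decision.

Before each game, the humans draw a fresh uniform pair of symbols $(a_1,a_2)$, which the predictor does not see. The human in seat $i$ announces $a_i$. If selected, this human chooses the winner uniformly when the opponent announced $a_{-i}$, and otherwise claims the win.

The human's score against the anchor is $\frac12\cdot0.9+\frac12\cdot0.5=0.7$. Games between these humans are independent draws from $P_\tau$. On such games, the anchor minimizes expected log loss.

*Part 3.* Three players simultaneously announce one of five symbols. They then simultaneously vote for a player. A player with at least two votes scores 0, and the other two score $1/2$. If there is no such player, each scores $1/3$.

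The two humans announce a fresh, secretly agreed uniform symbol, and vote for a player who announced a different one whenever there is such a player. The agent matches their symbol with probability $1/5$, and otherwise scores 0. Its expected score is at most $1/10$. ∎

### A.8 Proof of Theorem 4

Write $u=u_1\in\{0,1\}$. Set $V(z)=\beta u(z)$ at terminal histories. At any other history $h$, define

$$
e^{\pm V(h)}=\sum_a\tau(a\mid h)\,e^{\pm V(ha)},\qquad \pi(a\mid h)=\tau(a\mid h)\,e^{\pm(V(ha)-V(h))},
$$

using the sign $+$ when player 1 moves and $-$ when player 2 moves. Let $V_0$ be the value at the root. Telescoping along $z$ gives

$$
x_1(z)/x_2(z)=e^{\beta u(z)-V_0}. \tag{14}
$$

The rewards (2) are therefore constant, so $\pi$ is a $\beta$-equilibrium by Lemma 3. It depends continuously on $\beta$.

Let $\varepsilon_1=\mathbb E_\tau[x_1(1-u)]$ and $\varepsilon_2=\mathbb E_\tau[x_2u]$. These are the probabilities that $\pi_1$ and $\pi_2$ lose to the anchor. By (14), $\varepsilon_1\le e^{-V_0}$ and $\varepsilon_2\le e^{V_0-\beta}$. Hence $\min(\varepsilon_1,\varepsilon_2)\to0$ as $\beta\to\infty$.

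If this minimum is at most $\varepsilon$ at $\beta=0$, the anchor itself proves the claim. Otherwise, choose $\beta$ so that the minimum equals $\varepsilon$. By symmetry, assume $\varepsilon=\varepsilon_1\le\varepsilon_2$.

The ratio (14) is constant on each outcome. It therefore equals $(1-\varepsilon)/\varepsilon_2$ when $u=1$, and $\varepsilon/(1-\varepsilon_2)$ when $u=0$. The first value is at least the second, so $\varepsilon_2\le1-\varepsilon$. By Jensen's inequality,

$$
\begin{aligned}
D_{\mathrm{KL}}(P_{\pi_1,\tau_2}\|P_\tau)
&=\mathbb E_\tau\Big[x_1\log\frac{x_1}{x_2}\Big]+\mathbb E_\tau[x_1\log x_2]\\
&\le\mathrm{kl}(1-\varepsilon\,\|\,\varepsilon_2)+\log\mathbb E_\tau[x_1x_2].
\end{aligned}
$$

The last term is zero. Since $\varepsilon\le\varepsilon_2\le1-\varepsilon$, the first term is at most

$$
\mathrm{kl}(1-\varepsilon\,\|\,\varepsilon)=(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon .
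$$

For sharpness, take the one-move game in which player 1 chooses the winner. Let the anchor claim the win with probability $p\in(\varepsilon,1/2)$. Player 2 has no move and loses to the anchor with probability $p>\varepsilon$. Player 1 needs at least $\mathrm{kl}(1-\varepsilon\|p)$ nats to win with probability $1-\varepsilon$. This tends to the stated bound as $p\downarrow\varepsilon$. ∎
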